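# Stagewise Boosting with Haar Splits: Convergence and Optimal Rates for Every $L_p$ Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward stagewise boosting adds, in each round, the weighted weak learner that lowers the risk most. For the squared loss it is known to converge. For the $L_p$ loss with $p\neq2$, where it is called the X-greedy algorithm, convergence has been an open problem even when the weak learners are the splits of a dyadic tree, that is, the Haar basis (Dilworth, Odell, Schlumprecht and Zsák, 2009). We prove convergence for the Haar basis, for every $1<p<\infty$ and every target. The proof covers median-split trees in any dimension, a family of power-like losses, label noise and constant learning rates. We also show that the method attains the optimal rate $t^{-\alpha/d}$ on Sobolev classes, and that it fits a sample of size $n=2^D$ exactly in $O(n^3\log n)$ rounds. The best previous termination bound was exponential.

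## 1 Introduction

Boosting builds a predictor one weak learner at a time. In its plainest form, *forward stagewise fitting* [8], each round minimizes the risk jointly over a new weak learner and its coefficient. A basic question is whether the risk tends to its infimum over the span of the weak learners. Jones [10] proved this for the squared loss. For general losses, the standard guarantees change the algorithm: they impose decaying step sizes [20], rescale the ensemble [14, 19], or refit all coefficients [16].

This paper concerns the unmodified method with the loss $|u|^p$. Here even the simplest tree-structured weak learners have resisted analysis. Dilworth, Odell, Schlumprecht and Zsák [7, Problem 1.1] asked whether the method converges for the Haar basis of $L_p[0,1]$, $p\ne2$, in norm or at least weakly. They showed that it terminates on finite initial segments of the basis. To our knowledge, neither part of their question has been answered.

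We answer both parts positively and quantify the convergence:

- The risk converges to its infimum for every $1<p<\infty$ and every target (Theorem 3).
- The method is as accurate as an adaptive tree partition of the target, up to constants (Theorem 4). This gives the optimal rate on Sobolev classes with no logarithmic loss (Corollary 7).
- On a sample of size $n=2^D$, it interpolates within $O(n^3\log n)$ rounds (Theorem 6). The previous bound was $O(2^nn\log n)$, for $p>2$ [7].
- On such a sample, it competes with the best ensemble of $m$ splits after $m\,\mathrm{polylog}(n)$ rounds (Corollary 8).

Section 2 recalls the algorithm. Section 3 gives the setting and two descent lemmas, and Section 4 states the guarantees. Related work and examples follow in Sections 5 and 6.

**Notation.** We work on a probability space $(\Omega,P)$. For an event $I$ we write $|I|=P(I)$, $E[u;I]=E[u1_I]$ and $u_I=E[u;I]/|I|$. The linear span of $\mathcal A$ is $\operatorname{lin}(\mathcal A)$, and $p'=p/(p-1)$. Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on the parameters $p,q,\tau$ introduced below and on their subscripts.

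## 2 Review of Stagewise Boosting

Let $\phi\ge0$ be a convex loss, let $y$ be a target with $E\phi(y)<\infty$, and let $\mathcal A$ be a set of weak learners, or *atoms*. The risk of a predictor $x$ and the best one-step gain are
$$R(x)=E\,\phi(y-x),\qquad \delta(x)=R(x)-\inf_{a\in\mathcal A,\ \lambda\in\mathbb R}R(x+\lambda a).$$

> **Algorithm 1: Stagewise boosting with accuracy $\tau\in(0,1]$**
> 1. Set $x_0=0$.
> 2. For $t=0,1,\dots$, choose $a_t\in\mathcal A$ and $\lambda_t\in\mathbb R$ with
> $$R(x_t)-R(x_t+\lambda_ta_t)\ge\tau\,\delta(x_t),$$
> and set $x_{t+1}=x_t+\lambda_ta_t$.

**Approximate steps.** For $\tau=1$ and $\phi(u)=|u|^p$, this is the X-greedy algorithm. Smaller values of $\tau$ include the weak X-greedy algorithm of [7]. They also include a constant learning rate, since by convexity a fraction $\tau$ of the best step earns at least that fraction of its gain. Our results hold for every permitted sequence of choices.

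**Discussion and limitations of existing analyses.** For the squared loss and normalized atoms, the gain of an exact step determines both its length and the correlation of the chosen atom with the residual. Jones's proof relies on this. For $p\neq2$, the curvature along an atom changes with the residual, and the relation is lost.

We use sparsity instead. The iterate $x_t$ has at most $t$ atoms, and the gains are summable. It therefore suffices to show that a $t$-term predictor with a fixed excess risk admits a gain of order $1/t$. There is no room to lose a power of $t$. For example, the relative decrease of order $t^{-p/(2p-2)}$ in [7, Proposition 4.1], for $p<2$, is summable.

## 3 Greedy Steps on Balanced Trees

A *balanced tree* is a family of events, called cells, with root $\Omega$. Each cell $I$ is either terminal or split into two children $I_+,I_-$ of equal probability. The atoms are
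$$\mathcal A=\{1\}\cup\{h_I: I\text{ is split}\},\qquad h_I=1_{I_+}-1_{I_-}.$$
They are pairwise orthogonal. The *cell of* $h_I$ is $I$, and the cell of $1$ is $\Omega$.

Dyadic intervals give the Haar basis. Recursive median splits of continuously distributed features give another example, and so does the repeated halving of a sample of size $2^D$. The target need not be determined by the cells, so label noise is allowed.

**Admissible losses.** We assume that $\phi$ is even and $C^1$, with $\phi(0)=0$. Its derivative $\psi=\phi'$ is positive and $C^1$ on $(0,\infty)$, and for some $1<p\le q<\infty$,
$$p-1\le\frac{u\,\psi'(u)}{\psi(u)}\le q-1\qquad(u>0).\tag{1}$$
The loss $|u|^p$ satisfies (1) with $q=p$. The losses $(1+u^2)^{k/2}-1$ with $k>1$ are also admissible.

Let $\Phi$ be the convex conjugate of $\phi$, and let $\Phi^{-1}$ be its inverse on $[0,\infty)$. The maximal function of $u$ is
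$$Mu=\sup_I\,|u|_I\,1_I,$$
where the supremum is over all cells.

If no atom offers a large gain, then the correlations of the gradient along any path of the tree have a small sum.

**Lemma 1.** *Let $x\in\operatorname{lin}(\mathcal A)$, $w=\psi(y-x)$ and $\delta>0$, with $\delta\ge\delta(x)$. For every cell $I$ and every $\varepsilon>0$,*
$$|Ew|+\sum_{J\supseteq I,\ J\text{ split}}|(wh_J)_J|\ \le\ C_\varepsilon\,\Phi^{-1}\!\left(\frac{\delta}{|I|}\right)+\varepsilon\,Mw\qquad\text{on }I.$$

The constants do not depend on the length of the path. This yields the required gain.

**Lemma 2.** *Let $x,f\in\operatorname{lin}(\mathcal A)$, and suppose that $f-x$ is a combination of $n$ atoms. For every $\varepsilon>0$,*
$$R(x)\le(1+\varepsilon)R(f)+C_\varepsilon\,n\,\delta(x).$$

## 4 Convergence Rates

Throughout this section, Algorithm 1 is run on a balanced tree with an admissible loss. The proofs are in the appendix.

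### 4.1 Convergence for Arbitrary Targets

**Theorem 3.** *For every $\varepsilon>0$, every combination $f$ of $m\ge1$ atoms, and all $t\ge s\ge0$,*
$$R(x_t)\le(1+\varepsilon)R(f)+\left(\frac{s+m}{t+m}\right)^{c_\varepsilon}R(x_s).$$
*Consequently, $R(x_t)\to\inf_{f\in\operatorname{lin}(\mathcal A)}R(f)$.*

**Relation to the Haar problem.** The span of the Haar basis is dense in $L_p[0,1]$. Hence $\|y-x_t\|_p\to0$ for every $y\in L_p[0,1]$ and every $1<p<\infty$. This settles [7, Problem 1.1].

### 4.2 Adaptive Rates

The exponent in Theorem 3 may be small, because its proof allows a new atom in every round. To obtain sharp rates, we bound the part of the tree that the algorithm can reach.

**Tree complexity.** Define
$$e(I)=\min_{b\in\mathbb R}E[\phi(y-b);I],\qquad N(\eta)=1+\#\{I:e(I)>\eta\}.$$
The number $N(\eta)$ is finite for $\eta>0$, because $\phi(y)$ is integrable.

Suppose that $y$ is constant on each terminal cell, if there are any. Splitting every cell with $e(I)>\eta$ then produces $N(\eta)$ leaves and a piecewise constant predictor of risk at most $\eta N(\eta)$. This is adaptive partitioning in the manner of Birman and Solomyak [3].

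**Theorem 4.** *Suppose that $y$ is constant on each terminal cell. For $\delta>0$, let $T(\delta)$ be the first $t$ with $\delta(x_t)\le\delta$. Then $x_{T(\delta)}$ is piecewise constant on a partition into at most $2N(c\delta)$ cells, and*
$$R(x_{T(\delta)})\le C\delta\,N(c\delta),\qquad T(\delta)\le C\sum_{j\ge0:\ 2^j\delta<R(0)}N(c\,2^j\delta).$$

**Corollary 5.** *In the setting of Theorem 4, suppose that $R(0)\le A$ and $N(\eta)\le1+(A/\eta)^\beta$ for all $\eta>0$, where $0<\beta<1$. Then $R(x_t)\le C_\beta A\,t^{1-1/\beta}$ for $t\geq1$.*

**Discussion.** For $p>2$, a large residual offset increases the curvature on a cell. A split can then be profitable even where the target is almost constant, so the algorithm may leave the adaptive partition. We dominate the offsets from all rounds by one integrable function. This shows that such splits at most double the number of leaves.

### 4.3 Finite Termination

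**Theorem 6.** *Let the tree have depth $D\ge1$, put $n=2^D$, and let $y$ be constant on each terminal cell. If each $\lambda_t$ minimizes the risk along $a_t$, then $x_t=y$ for some $t\le Cn^3\log n$.*

**Relation to previous bounds.** The first $m$ Haar functions form such a tree with $n\le2m$. The main theorem of [7] bounds the termination time by a function of $m$ and $p$, and their Theorem 4.4 gives $O(2^mm\log m)$ for $p>2$. Theorem 6 gives $O(m^3\log m)$ for all $1<p<\infty$. Their bound also covers arbitrary sets of $m$ Haar functions and gradient-based selection, which ours does not.

## 5 Related Work

Ganichev and Kalton [9] proved convergence in $L_p$ for the *dual* greedy algorithm, which selects atoms by their correlation with the gradient. As noted in [7], their argument does not appear to apply to selection by risk. The weak convergence theorems of [6] require a geometric property that $L_p[0,1]$ lacks for $p\ne2$. Livshits [12] constructed a smooth Banach space in which the X-greedy algorithm diverges. See [19] for a recent survey.

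Sparse approximation guarantees for the Haar basis are known for other methods. These include coefficient thresholding [17] and a greedy method that refits all coefficients in every round [5, 18]. Adaptive dyadic partitions were studied as learning rules in [2].

Several of our tools have earlier sources:

- Testing the gradient against the direction to a comparator, and charging the result to new and active atoms, is standard for corrective methods [11, 16] and for non-negative matching pursuit [13].
- Dominating a sum over nested cells by its smallest cell is the device behind Temlyakov's estimates for the Haar basis [17].
- The envelope in Theorem 4 is built by Rubio de Francia's iteration [15].
- Theorem 6 uses a tree version of Property P from [7], by which an optimized coefficient is bounded in terms of finer ones.

**Boosting.** Breiman [4] proved population convergence for the exponential loss with $\pm1$-valued trees. Bickel, Ritov and Zakai [1] treat further losses under curvature conditions. The general theorem of Zhang and Yu [20] restricts the step sizes. Our results allow unrestricted steps, and curvature that vanishes or is unbounded, but they use the structure of the atoms.

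## 6 Illustrative Examples

**Smooth targets.** Give $[0,1]^d$ the uniform distribution and bisect the coordinates cyclically, starting with the first. Let $W^{\alpha,\nu}$ be the Sobolev–Slobodeckij space.

**Corollary 7.** *Let $\phi(u)=|u|^p$, $0<\alpha\le1$, $1\le\nu<\infty$ and $\alpha/d>1/\nu-1/p$. Then*
$$\|y-x_t\|_p\le C_{\alpha,\nu,d}\,\|y\|_{W^{\alpha,\nu}}\;t^{-\alpha/d}.$$
*No method that outputs $t$ atoms has a better worst-case order on the unit ball of this space.*

**Finite samples.** On a finite tree, the algorithm competes with every sparse ensemble.

**Corollary 8.** *Let the tree have depth $D\geq1$, and let $y$ be constant on each terminal cell. For every combination $f$ of $m\ge1$ atoms and every $\varepsilon\in(0,1)$,*
$$R(x_t)\le2R(f)+\varepsilon R(0)\qquad\text{whenever }t\ge CD^Cm\log(2/\varepsilon).$$

**Noisy labels.** Let the response be $y+\zeta$, where the noise $\zeta$ is independent, symmetric and nondegenerate, with $E|\zeta|^k<\infty$ for some $k\ge2$. The excess $L_k$ risk is $E\phi(y-x)$ with $\phi(u)=E|u+\zeta|^k-E|\zeta|^k$. This loss is admissible, because $\phi''(u)$ is comparable to $(1+|u|)^{k-2}$. Theorem 4 therefore also bounds the excess risk.

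**Other weak learners.** The convergence theorem extends beyond a single tree.

**Proposition 9.** *Let $\phi(u)=|u|^p$, and let $\mathcal A$ consist of unit vectors $a_j\in L_p$. Suppose that one of the following holds for all $n$ and all $n$-term sums $u=\sum c_ja_j$:*

1. *$p\ge2$ and $\|(\sum c_j^2a_j^2)^{1/2}\|_p\le K\|u\|_p$;*
2. *$p\le2$ and $\sum|c_j|\le Kn^{1/p'}\|u\|_p$.*

*Then Theorem 3 holds for $\mathcal A$, with constants that also depend on $K$.*

For $p\ge2$, Khintchine's inequality gives the first condition for every unconditional basis. This includes tensor-product Haar functions on all dyadic boxes. It also holds for uniformly bounded orthonormal systems, such as Fourier features and parities, because $\|u\|_2\le\|u\|_p$.

For $p\le2$, the second condition holds for unconditional bases with $\|\sum_{j\in\Lambda}a_j\|_p\ge c(\#\Lambda)^{1/p}$, since the $k$-th largest coefficient is then $O(k^{-1/p}\|u\|_p)$. Standard wavelet bases have this property [17].

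## 7 Conclusion

Stagewise boosting with Haar splits converges for every $L_p$ loss with $1<p<\infty$. It adapts to the target at the rate of tree approximation, and on complete finite trees it terminates in polynomially many rounds. Our analysis does not cover losses of linear growth, such as the logistic loss, or trees whose split points are re-optimized during boosting.

## A Elementary Inequalities

Put $\kappa=\min\{p,q'\}>1$ and $\theta=1/q$, so that $\kappa'=\max\{q,p'\}$. We use Doob's inequality in the form $\|Mu\|_\kappa\le\kappa'\|u\|_\kappa$.

**Lemma 10.** *Let $\Psi\in\{\phi,\Phi\}$, $\sigma\ge1$ and $\varepsilon\in(0,1]$. For real $u,v$,*
$$\sigma^\kappa\Psi(u)\le\Psi(\sigma u)\le\sigma^{\kappa'}\Psi(u),\qquad (p-1)\phi(u)\le\Phi(\psi(u))\le(q-1)\phi(u),\tag{2}$$
$$\Psi(u+v)\le(1+\varepsilon)\Psi(u)+C_\varepsilon\Psi(v),\qquad uv\le\varepsilon\phi(u)+C_\varepsilon\Phi(v),\tag{3}$$
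$$|\psi(u+v)-\psi(u)|\le C\left(|\psi(v)|+|\psi(v)|^\theta|\psi(u)|^{1-\theta}\right).\tag{4}$$
*For integrable functions $u$,*
$$\Psi(Mu)^{1/\kappa}\le C\,M\big(\Psi(u)^{1/\kappa}\big),\qquad E\Psi(Mu)\le C\,E\Psi(u).\tag{5}$$

*Proof.* Integrating (1) gives $\sigma^{p-1}\psi(u)\le\psi(\sigma u)\le\sigma^{q-1}\psi(u)$ for $u>0$. Hence $p\phi(u)\le u\psi(u)\le q\phi(u)$ and $\sigma^p\phi(u)\le\phi(\sigma u)\le\sigma^q\phi(u)$. Since $\Phi'=\psi^{-1}$, the function $\Phi$ satisfies (1) with exponents $q'\le p'$. Together with $\Phi(\psi(u))=u\psi(u)-\phi(u)$, this proves (2).

For (3), choose $\rho>0$ with $(1+\rho)^{\kappa'}=1+\varepsilon$ and apply (2) separately when $|v|\le\rho|u|$ and when $|v|>\rho|u|$. The second part follows from $uv\le\phi(\varepsilon u)+\Phi(v/\varepsilon)$.

If $|u|\le2|v|$, the left side of (4) is at most $2\psi(3|v|)\le C|\psi(v)|$. Otherwise, the mean value theorem and (1) bound it by $C|\psi(u)||v|/|u|$. In that case $|v|/|u|\le|\psi(v)/\psi(u)|^\theta$, which gives (4).

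For (5), let $\Gamma=\Psi^{1/\kappa}$. By (2), $\Gamma(v)/v$ is nondecreasing for $v>0$. Fix a cell $I$ and put $\mu=|u|_I$. The average of $|u|1_{\{|u|\ge\mu/2\}}$ over $I$ is at least $\mu/2$. Thus $\Gamma(u)_I\ge\Gamma(\mu/2)\ge c\Gamma(\mu)$. Taking suprema gives the first part, and Doob's inequality gives the second. ∎

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $r=y-x$ and $b_J=\Phi^{-1}(\delta/|J|)$. Let $a$ be an atom with cell $J$, with its sign changed if necessary so that $(wa)_J\ge0$. Put $\lambda=\psi^{-1}(b_J)$. By convexity, (4) and Jensen's inequality,
$$\delta\ge R(x)-R(x+\lambda a)\ge\lambda E[\psi(r-\lambda a)a]\ge\lambda|J|\left((wa)_J-Cb_J-Cb_J^\theta(|w|_J)^{1-\theta}\right).$$
Since $\delta/|J|=\Phi(b_J)\le\lambda b_J$, we obtain
$$|(wa)_J|\le C\left(b_J+b_J^\theta(|w|_J)^{1-\theta}\right).$$

If $J$ is the $k$-th ancestor of $I$, then $|J|=2^k|I|$, so $b_J\le2^{-k/\kappa'}b_I$ by (2). Also $|w|_J\le Mw$ on $I$. Summing two geometric series bounds the left side of the lemma by
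$$C\left(b_I+b_I^\theta(Mw)^{1-\theta}\right)\le C_\varepsilon b_I+\varepsilon Mw.\qquad∎$$

*Proof of Lemma 2.* Take any $\delta>\delta(x)$, with $w$ and $b_J$ as above. Write $u=f-x=\sum_{a\in\Lambda}c_aa$, where $\#\Lambda=n$, and let $J_a$ be the cell of $a$. By orthogonality, $c_a=(ua)_{J_a}$. Hence $|c_a|\le Mu$ on $J_a$.

Define $U=\max_{a\in\Lambda}b_{J_a}1_{J_a}$. Then
$$E\Phi(U)\le\sum_{a\in\Lambda}|J_a|\Phi(b_{J_a})=n\delta.$$
At each point covered by some $J_a$, apply Lemma 1 to the smallest such cell. This gives
$$E[wu]\le E\Big[Mu\sum_{a\in\Lambda}1_{J_a}|(wa)_{J_a}|\Big]\le E\big[Mu\,(C_\varepsilon U+\varepsilon Mw)\big].$$
By (2) and (3), $C_\varepsilon U\,Mu\le\varepsilon\phi(Mu)+C'_\varepsilon\Phi(U)$. Moreover, $Mu\,Mw\le\phi(Mu)+\Phi(Mw)$. Using (5) and $E\Phi(w)\le CR(x)$, we get
$$E[wu]\le C\varepsilon\big(E\phi(u)+R(x)\big)+C_\varepsilon n\delta.\tag{6}$$

Convexity gives $R(x)-R(f)\le E[wu]$, and (3) gives $E\phi(u)\le C(R(x)+R(f))$. Therefore
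$$(1-C\varepsilon)R(x)\le(1+C\varepsilon)R(f)+C_\varepsilon n\delta.$$
Rescale $\varepsilon$ and let $\delta\downarrow\delta(x)$. ∎

## C Convergence for Arbitrary Targets

*Proof of Theorem 3.* Let $\Delta_t=\max\{0,R(x_t)-(1+\varepsilon)R(f)\}$. The difference $f-x_t$ has at most $t+m$ atoms, so Lemma 2 gives $\delta(x_t)\ge\Delta_t/(C_\varepsilon(t+m))$. We may assume $C_\varepsilon\ge1$. With $c_\varepsilon=\tau/C_\varepsilon$,
$$\Delta_{t+1}\le\left(1-\frac{c_\varepsilon}{t+m}\right)\Delta_t.$$
The stated bound follows from $\sum_{j=s}^{t-1}(j+m)^{-1}\ge\log\frac{t+m}{s+m}$. For the limit, let $t\to\infty$, then $\varepsilon\to0$, and take the infimum over $f$. ∎

*Proof of Proposition 9.* It suffices to establish (6), since the remaining steps do not use the tree. Let $r=y-x$, $w=\psi(r)$ and $\delta=\delta(x)$.

For $p\ge2$, we have $|r-v|^p\le|r|^p-wv+C(|r|^{p-2}v^2+|v|^p)$. Apply this to each step $v=\varepsilon c_ja_j$, with $\varepsilon\le1$, and sum over $j$. Writing $S^2=\sum c_j^2a_j^2$, we get
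$$n\delta\ge\varepsilon E[wu]-C\varepsilon^2E\big[|r|^{p-2}S^2+S^p\big].$$
The last expectation is at most $C_K(R(x)+\|u\|_p^p)$, which gives (6).

For $p\le2$, we have $|r-v|^p\le|r|^p-wv+C|v|^p$. Optimizing a step along $a_j$ gives $|E[wa_j]|\le C\delta^{1/p'}$. Hence $E[wu]\le CK(n\delta)^{1/p'}\|u\|_p$, and Young's inequality gives (6). ∎

## D Adaptive Rates

*Proof of Theorem 4.* Let $T=T(\delta)$. It is finite, because every earlier round gains more than $\tau\delta$. Put $\delta_s=\max\{\delta(x_s),\delta\}$. Thus $\delta_s=\delta(x_s)$ for $s<T$, and $\delta_T=\delta$. We will choose $\eta\in(0,\delta]$ in Step 2.

Let $\mathcal S_0=\{I:e(I)>\eta\}$. This is a finite set of split cells, closed under taking ancestors. Obtain $\mathcal S_s$ from it by adding each $J$ for which $h_J$ was selected before round $s$, together with its ancestors.

Let $\mathcal L_s$ be the partition of $\Omega$ obtained by splitting exactly the cells of $\mathcal S_s$. Then $\#\mathcal L_s=\#\mathcal S_s+1$, and $x_s$ is constant on each cell of $\mathcal L_s$. Put $n=\#\mathcal L_T$.

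Let $g$ be the best piecewise constant fit to $y$ on $\mathcal L_0$. Decompose the residual as
$$y-x_s=u_s+z,\qquad u_s=g-x_s,\qquad z=y-g.$$
The offset $u_s$ is constant on each cell of $\mathcal L_s$. Also $E[\phi(z);I]\le\eta$ for $I\in\mathcal L_0$, so $E\phi(z)\le\delta n$.

**Step 1: one envelope for all rounds.** We construct a function $W$ such that
$$\phi(u_s)\le\delta_sW\quad(0\le s\le T),\qquad EW\le C_1n,\tag{7}$$
where $C_1$ depends only on $p$ and $q$.

Let $w_s=\psi(u_s+z)$. By (4) and the weighted AM–GM inequality,
$$|w_s-\psi(u_s)|\le\tfrac12|\psi(u_s)|+C|\psi(z)|.\tag{8}$$
Fix $I\in\mathcal L_s$. Averaging (8) over $I$ gives $|\psi(u_s)|\le2|(w_s)_I|+CM\psi(z)$ on $I$. Inequality (8) also gives $Mw_s\le\frac32M\psi(u_s)+CM\psi(z)$.

Since $(w_s)_{J_\pm}=(w_s)_J\pm(w_sh_J)_J$, the sum in Lemma 1 bounds $|(w_s)_I|$. Therefore, for $\varepsilon\le1$,
$$|\psi(u_s)|\le C_\varepsilon\Phi^{-1}(\delta_s/|I|)+CM\psi(z)+3\varepsilon M\psi(u_s)\qquad\text{on }I.$$

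Apply $\Gamma=\Phi^{1/\kappa}$ to both sides. By (2), $\Gamma$ is subadditive up to a constant, and $\Gamma(\varepsilon v)\le\varepsilon\Gamma(v)$. Put $v_s=(\phi(u_s)/\delta_s)^{1/\kappa}$. Using (2), (5) and $\delta_s\ge\delta$, we obtain
$$v_s\le C_\varepsilon|I|^{-1/\kappa}+CM\big((\phi(z)/\delta)^{1/\kappa}\big)+C\varepsilon Mv_s\qquad\text{on }I.$$

Fix $\varepsilon$ so that the last coefficient is at most $\rho=1/(2\kappa')$. Since $\mathcal L_T$ refines $\mathcal L_s$, we have $v_s\le v+\rho Mv_s$, where
$$v=C\sum_{I\in\mathcal L_T}|I|^{-1/\kappa}1_I+CM\big((\phi(z)/\delta)^{1/\kappa}\big).$$
The function $v$ does not depend on $s$, and Doob's inequality gives $Ev^\kappa\le Cn$.

The operator $M$ is monotone and sublinear on nonnegative functions, and $v_s$ is bounded. Iteration therefore gives
$$v_s\le V:=\sum_{k\ge0}\rho^kM^kv,\qquad\|V\|_\kappa\le2\|v\|_\kappa.$$
Thus $W=V^\kappa$ satisfies (7).

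**Step 2: counting new cells.** Suppose that round $s<T$ selects $h_J$ with $J\notin\mathcal S_s$. Then $J$ lies in some $I\in\mathcal L_s$, on which $u_s$ has a constant value $u$. The cells added to $\mathcal S_s$ are those $J'$ with $J\subseteq J'\subseteq I$.

The step preserves the mean residual on $J$. By Jensen's inequality, its gain is at most
$$E[\phi(u+z);J]-|J|\phi(u+z_J).$$
By (3), for any $\varepsilon\in(0,1]$,
$$\phi(u+z)\le(1+\varepsilon)\phi(u)+C_\varepsilon\phi(z),\qquad\phi(u+z_J)\ge(1-\varepsilon)\phi(u)-C_\varepsilon\phi(z_J).$$
Since $|J|\phi(z_J)\le E[\phi(z);J]\le\eta$, it follows that
$$\tau\delta_s\le2\varepsilon|J|\phi(u)+2C_\varepsilon\eta.$$

We may assume $C_1\ge1$. Choose $\varepsilon=\tau/(16C_1)$, and then $\eta=c\delta$ with $c=\min\{1,\tau/(4C_\varepsilon)\}$. This gives $|J|\phi(u)\ge8C_1\cdot\delta_s/2=4C_1\delta_s$. By (7), every added cell $J'$ satisfies
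$$\frac1{|J'|}\le\frac{W}{4C_1}\qquad\text{on }J'.$$

For the added cells containing a given point, the numbers $1/|J'|$ are distinct powers of two. Their sum is at most twice the largest. Hence
$$\#(\mathcal S_T\setminus\mathcal S_0)=E\sum_{J'\in\mathcal S_T\setminus\mathcal S_0}\frac{1_{J'}}{|J'|}\le\frac{EW}{2C_1}\le\frac n2.$$
It follows that $n\le N(\eta)+n/2$, that is, $n\le2N(c\delta)$.

**Step 3: risk and number of rounds.** By (3) and (7),
$$R(x_T)\le C\big(E\phi(u_T)+E\phi(z)\big)\le C\delta n\le C\delta N(c\delta).$$
Each round $s$ with $T(2\delta)\le s<T(\delta)$ gains more than $\tau\delta$. So
$$T(\delta)-T(2\delta)\le\frac{R(x_{T(2\delta)})}{\tau\delta}\le CN(c\delta).$$
Sum this over the thresholds $2^j\delta$, noting that $T(\delta')=0$ for $\delta'\ge R(0)$. ∎

*Proof of Corollary 5.* For $\delta\le A$, Theorem 4 gives $T(\delta)\le C_0(A/\delta)^\beta$ and $R(x_{T(\delta)})\le C_0\delta(A/\delta)^\beta$, where $C_0$ also depends on $\beta$. For $t\ge C_0$, take $\delta=A(C_0/t)^{1/\beta}$ and use monotonicity of the risk. For smaller $t$, use $R(x_t)\le A$. ∎

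## E Finite Termination

*Proof of Theorem 6.* Arrange the atoms in a tree. The constant is at level $0$ and has the single child $h_\Omega$. The atom $h_I$ has as children those of $h_{I_\pm}$ that exist. All levels $\ell(a)$ are at most $D$.

There are at most $n$ atoms, and they span the functions that are constant on terminal cells. Write $r_t=y-x_t=\sum_ac_a(t)a$, and define
$$B_a(t)=\max\{3^{\ell(a')}|c_{a'}(t)|:\ a'\text{ is }a\text{ or a descendant of }a\}.$$
Let $B'_a(t)$ be the same maximum over proper descendants, or $0$ if there are none. Let $B(t)$ be the maximum over all atoms. Each point lies in the cell of at most one atom per level, so
$$\tfrac23\|r_t\|_\infty\le B(t)\le3^D\|r_t\|_\infty,\qquad \frac{\phi(\|r_t\|_\infty)}{n}\le R(x_t)\le\phi(\|r_t\|_\infty).\tag{9}$$

**Effect of a line search.** Suppose that round $t$ selects $a$, and let $v$ be the part of $r_t$ spanned by the proper descendants of $a$. Exact line search gives $E[\psi(r_{t+1})a]=0$.

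On the cell of $a$, we have $r_{t+1}=\mu+c_a(t+1)a+v$ for a constant $\mu$, with $\mu=0$ if $a=1$. If $|c_a(t+1)|>\|v\|_\infty$, then $(\psi(r_{t+1})-\psi(\mu))a$ has a strict constant sign there. This is impossible, because its expectation is zero. Hence
$$|c_a(t+1)|\le\|v\|_\infty\le\tfrac12\,3^{-\ell(a)}B'_a(t).$$
Thus all the quantities $B_a$ are nonincreasing in time, and
$$B_a(t+1)=B'_a(t)\qquad\text{if round }t\text{ selects }a.\tag{10}$$

**Which atoms can be selected.** Consider only rounds with $r_t\ne0$. Call $a$ *awake* if $B_a(t)\ge B(t)/Q$, and *asleep* otherwise. Here $Q=C_23^Dn^2$, with $C_2$ large. Lemma 2 with $f=y$ gives $\delta(x_t)\ge cR(x_t)/n$.

If $h_I$ is asleep, then $|r_t-(r_t)_I|\le3^D\|r_t\|_\infty/Q$ on $I$. By Jensen's inequality and (9), a step along $h_I$ gains at most
$$E[\phi(r_t)-\phi((r_t)_I);I]\le\frac{3^D}{Q}\|r_t\|_\infty\,\psi(\|r_t\|_\infty)\le\frac{q3^Dn}{Q}R(x_t).$$
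For large $C_2$, this is less than $\tau\delta(x_t)$. The constant atom is always awake. So only awake atoms are selected.

The lower bound on $\delta(x_t)$ also gives $R(x_{t+L})\le e^{-cL/n}R(x_t)$. By (2) and (9), there is an integer $L\le Cn\log n$ such that
$$B(t+L)<B(t)/Q.\tag{11}$$

**Counting awake rounds.** We claim that the awake rounds of an atom of height at most $k$ are covered by $K_k$ intervals of length $L$, where $K_{-1}=0$ and $K_k=4K_{k-1}+1$.

By induction, $2K_{k-1}$ intervals cover the awake rounds of the children of $a$. They leave at most $2K_{k-1}+1$ gaps. Within a gap, every proper descendant of $a$ is asleep, so $B'_a$ does not change.

Let $t$ be the first round in a gap at which $a$ is awake. Then $3^{\ell(a)}|c_a(t)|\ge B(t)/Q$. By (11), $a$ is selected in some round $s\in[t,t+L)$. For any later round $s'$ in the same gap, (10) gives
$$B_a(s')\le B'_a(s)=B'_a(s')<B(s')/Q.$$
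So one interval of length $L$ suffices for each gap, which proves the claim.

The constant atom has height at most $D$ and is awake until termination. The number of rounds is therefore at most $K_DL\le4^{D+1}L\le Cn^3\log n$. ∎

## F Proofs for the Examples

*Proof of Corollary 7.* Constants may depend on $\alpha,\nu,d$. By homogeneity, assume $\|y\|_{W^{\alpha,\nu}}=1$, and put $\gamma=\alpha/d-1/\nu+1/p>0$. Each cell is a translated dilate of one of $d$ boxes. The Sobolev–Poincaré inequality therefore gives
$$e(I)^{1/p}\le C|I|^\gamma|y|_{W^{\alpha,\nu}(I)}.$$
Over disjoint cells, the $\nu$-th powers of these seminorms sum to at most $1$. So at depth $k$, at most $\min\{2^k,C\eta^{-\nu/p}2^{-k\gamma\nu}\}$ cells have $e(I)>\eta$. Summing over $k$ gives $N(\eta)\le1+C\eta^{-\beta}$, with
$$\beta=\frac{\nu/p}{1+\gamma\nu}=\frac1{1+\alpha p/d}.$$
Since $R(0)\le C$, Corollary 5 gives $R(x_t)\le Ct^{-\alpha p/d}$.

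For optimality, take the least $j$ with $2^{jd}\ge2t$. Let $y(\xi)=c2^{-j\alpha}\sin(2\pi2^j\xi_1)$, which lies in the unit ball for small $c$. Each of the $2^{jd}$ cubes $I$ of side $2^{-j}$ has $|(yh_I)_I|\ge c2^{-j\alpha}$.

A combination $f$ of $t$ atoms omits at least half of these $h_I$. On each omitted cube, orthogonality and Jensen's inequality give $E[|y-f|^p;I]\ge|I|\,|(yh_I)_I|^p$. Thus $\|y-f\|_p\ge ct^{-\alpha/d}$. ∎

*Proof of Corollary 8.* Assume $R(0)>0$ and, without loss of generality, $m\le2^D$. The function $f$ is nonconstant on at most $mD$ cells. On every other cell, $e(I)\le E[\phi(y-f);I]$. Counting depth by depth gives
$$N(\eta)\le1+D\big(m+R(f)/\eta\big).$$

Put $Z=R(f)+\varepsilon R(0)$, $\delta=Z/m$ and $s=T(\delta)$. The sum in Theorem 4 has at most $\log_2(2m/\varepsilon)$ terms, each at most $CDm$. Hence
$$s\le CD^2m\log(2/\varepsilon),\qquad R(x_s)\le CDZ.$$
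Apply Theorem 3 with factor $3/2$. For $t\ge(2CD)^{1/c}(s+m)$, it gives
$$R(x_t)\le\tfrac32R(f)+\tfrac12Z\le2R(f)+\varepsilon R(0).\qquad∎$$
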